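\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tD}{\widetilde\Delta}

\title{Self-correcting Q-Learning with a Growing Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-correcting Q-learning counters the maximization bias by subtracting $\beta$ times the latest change of each action value before it selects the target action. It is known to converge for constant $\beta$, square-summable step sizes and rewards of finite variance. We let the parameter vary with the update count $k$. For rewards with a finite $p$-th moment, $p\ge1$, we show that convergence holds on every finite MDP, under every exploration rule that visits all pairs infinitely often, if and only if $\sum_k\alpha_k=\infty$ and $(\alpha_k\beta_k)$ lies in weak $\ell^p$. We then determine how much bias is removed. Let $\alpha_k=k^{-\kappa}$ and $\beta_k\propto k^b$, with a fixed behavior policy and tied optimal actions whose rewards have bounded, positive densities. The bias of the averaged iterate has order $n^{-\kappa/2+o(1)}$ for $b\le\kappa/2$, and it is an explicit constant times $n^{-b}$ for larger admissible $b$. Thus a constant $\beta$ leaves the order of the bias of Q-learning unchanged, whereas $b>1/2$ gives a central limit theorem centered at $Q^*$ without a unique optimal policy.
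\end{abstract}

\section{Introduction}

Q-learning \citep{WD92} estimates the optimal action values of a Markov decision process (MDP) from sampled transitions. Its target contains a maximum of noisy estimates and is therefore too large on average. This \emph{maximization bias} \citep{Hasselt10} is most persistent when several actions are optimal, since no amount of data separates them.

\citet{ZR21} proposed \emph{Self-correcting Q-learning} as a remedy. It selects the target action after subtracting $\beta$ times the latest change from each estimate. Their main theorem gives almost sure convergence for every constant $\beta\ge1$, assuming square-summable step sizes and finite reward variance. It does not quantify the error or the bias, and they leave the choice of $\beta$ open.

We strengthen this theorem in two ways. First, we allow a varying and possibly unbounded parameter $\beta_k$, and find the necessary and sufficient condition for the convergence guarantee (Theorem~\ref{thm:conv}). Second, we compute the bias as a function of the growth of $\beta_k$ (Theorem~\ref{thm:bias}). The second result shows why the larger range of parameters matters. With constant $\beta$ the algorithm agrees with Q-learning to leading order. With $\beta_k=k^b$ and admissible $b>1/2$, the bias becomes negligible against the statistical error $n^{-1/2}$, even when optimal actions are tied.

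\paragraph{Related work.}
We know of no later improvement of the theorem of \citet{ZR21}. The general convergence theorem of \citet{Lan20} needs a nonexpansive target, and the self-correcting target is discontinuous. Our proof separates an averaged noise from a contraction, as in \citet{Tsitsiklis94} and \citet{Wainwright19}. Conditions that count large weights come from the strong laws of \citet{JOP65} and \citet{CZF96}; here such a condition governs action selection. \citet{Nguyen26} study the trade-off between moments and step sizes in general stochastic approximation. The endpoint $k^{-1/p}$ fails in their setting, but is admissible in ours, where each pair has a fixed reward law.

For Q-learning with constant step size $\alpha$, ties can produce a bias of order $\sqrt\alpha$ \citep{Zhang24,ZX26}. The central limit theorem of \citet{Li23} for averaged Q-learning assumes a Lipschitz condition that holds when the optimal policy is unique; they dispense with it for the entropy-regularized problem. The distributional expansion of \citet{Wang26} also assumes uniqueness. Softening the maximum to reduce bias is an established idea \citep{Fox16,Song19,Pan19}. Closest in spirit to Theorem~\ref{thm:bias} is the work of \citet{Whitehouse25}, who find a window of softmax temperatures giving normal limits for optimal treatment values under ties. We find such a window for an online recursion, in which the softening comes from the algorithm's own past errors.

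\paragraph{Paper organization.}
Section~\ref{sec:mdp} fixes the model. Section~\ref{sec:max} examines the correction in a single state. Sections~\ref{sec:scq} and~\ref{sec:bias} contain the two theorems, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:end} discusses limitations. The proofs are collected in Appendices A and B.

\section{Markov Decision Problems and Sampling}\label{sec:mdp}

Let $X$ be the finite set of state-action pairs and let $\gamma\in(0,1)$. At step $n\ge0$, an exploration rule chooses a pair $x_n$, possibly using the whole past. Let $\mathcal F_n$ contain this past, $x_n$, and the parameters to be used at step $n$. Given $\mathcal F_n$, the next state and reward $(s_n',r_n)$ have a law that depends only on $x_n$.

Write $Q^*$ for the optimal action values, $V^*(s)=\max_aQ^*(s,a)$, and $A^*(s)$ for the set of maximizers. The Bellman equations say that
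\[
\xi_n=r_n+\gamma V^*(s_n')-Q^*(x_n)
\]
has mean zero given $\mathcal F_n$. When its variance given $x_n=x$ is finite, we denote it by $\sigma^2(x)$. Q-learning moves $Q_n(x_n)$ towards $r_n+\gamma\max_aQ_n(s_n',a)$. Throughout, $\|\cdot\|$ is the maximum norm and $e_x$ is the unit vector of $x$.

\section{Maximum expected value estimation with a large correction}\label{sec:max}

\paragraph{Tied Gaussian actions.}
Consider $M$ actions with independent $\mathcal N(0,\sigma^2)$ rewards. Track each mean by the stationary recursion $Q=(1-\alpha)Q'+\alpha r$, where $Q'$ is the previous estimate. Let $\hat a$ maximize the score $Q^\beta=Q-\beta(Q-Q')$. With $v=\mathrm{Var}(Q)=\alpha\sigma^2/(2-\alpha)$, we have $\mathrm{Cov}(Q,Q^\beta)=v(1-\alpha\beta)$ and $\mathrm{Var}(Q^\beta)=v[1+2\alpha\beta(\beta-1)]$. Gaussian regression gives
\begin{equation}\label{eq:gauss}
\E[Q(\hat a)]=\chi_M\sqrt v\,\frac{1-\alpha\beta}{\sqrt{1+2\alpha\beta(\beta-1)}},
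\end{equation}
where $\chi_M$ is the expected maximum of $M$ independent standard normals. For fixed $\beta$ and $\alpha\to0$, this is asymptotic to the uncorrected bias $\chi_M\sqrt v$. For $\alpha^{-1/2}\ll\beta\ll\alpha^{-1}$, it is asymptotic to $\chi_M\sigma/(2\beta)$.

\paragraph{The perturbed maximum.}
In the second regime the correction is much larger than the estimation error, so the choice among tied actions is nearly independent of that error. The following lemma measures the remaining dependence. The derivative calculation in part (i) is familiar from perturbed-leader methods \citep{Abernethy14}.

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_M$ be independent, with bounded densities $f_i$ and tails $\bar F_i(y)=\Pr(Y_i>y)$. For $v\in\mathbb R^M$ let $i(v)$ maximize $v_i-Y_i$. Put
\[
\pi_i=\Pr(i(0)=i),\qquad w_{ij}=\int f_i(y)f_j(y)\prod_{l\ne i,j}\bar F_l(y)\,dy\quad(i\neq j).
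\]
(i) As $v\to0$, $\E[v_{i(v)}]=\pi^\top v+\sum_{i<j}w_{ij}(v_i-v_j)^2+o(\|v\|^2)$.

\noindent(ii) The function $\Psi(v)=\E[\max_l(v_l-Y_l)-\max_l(-Y_l)]-\pi^\top v$ is nonnegative. If $w_{ij}>0$, there is $c>0$ such that $\Psi(v)\ge c\min\{|v_i-v_j|,|v_i-v_j|^2\}$ for all $v$.
\end{lemma}

\begin{proof}See Appendix A.\end{proof}

\section{Self-correcting Q-learning with a varying parameter}\label{sec:scq}

Algorithm~\ref{alg} stores the corrections in a table $C_n$. The parameters $\alpha_k(x)$ and $\beta_k(x)$ of the $k$-th update of $x$ may depend on the history, but they are fixed before the transition used in that update is observed.

\begin{algorithm}[h]
\textbf{Initialize} $Q_0=C_0=0$.\\
\textbf{For} $n=0,1,\dots$, with $x=x_n$ visited for the $k$-th time, observe $(s_n',r_n)$ and set
\begin{align*}
\hat a_n&\in\arg\max_a\,[Q_n(s_n',a)-C_n(s_n',a)],\\
\delta_n&=r_n+\gamma Q_n(s_n',\hat a_n)-Q_n(x),\\
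Q_{n+1}(x)&=Q_n(x)+\alpha_k(x)\delta_n,\\
C_{n+1}(x)&=\beta_k(x)\,[Q_{n+1}(x)-Q_n(x)].
\end{align*}
All other entries of both tables are kept.
\caption{Self-correcting Q-learning with a varying parameter.}\label{alg}
\end{algorithm}

For constant $\beta$ this is the algorithm of \citet{ZR21}, with the previous value of an entry understood as its value before its own last update. One can also take the previous value from the preceding global step. This \emph{one-step variant} resets the other entries of $C_{n+1}$ to zero. Theorem~\ref{thm:conv} covers both readings.

\begin{theorem}\label{thm:conv}
Fix $1\le p<\infty$ and $0<\gamma<1$. Consider the following conditions, required almost surely for every pair $x$:

(C1) the MDP is finite and $x$ is visited infinitely often;

(C2) $\alpha_k(x)\in(0,1]$ and $\sum_k\alpha_k(x)=\infty$;

(C3) the reward at $x$ has a finite $p$-th absolute moment;

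(C4) $\beta_k(x)\in[1,\infty)$ and $\displaystyle\sup_{0<t<1}t^p\,\#\{k:\alpha_k(x)\beta_k(x)>t\}<\infty$.

\noindent The following statements hold for Algorithm~\ref{alg} and for its one-step variant.

\noindent(a) Under (C1)--(C4), $Q_n\to Q^*$ with probability one.

\noindent(b) Let $\alpha_k\in(0,1]$ and $\beta_k\in[1,\infty)$ be deterministic sequences, common to all pairs, that violate (C2) or (C4). Then there are an MDP with one state and at most two actions, and an exploration rule, such that (C1) and (C3) hold but, with probability one, $Q_n$ does not converge to $Q^*$.
\end{theorem}

Appendix A contains the proof.

\paragraph{Remarks.}
The theorem of \citet{ZR21} follows with $p=2$, since $t^2\#\{k:\beta\alpha_k>t\}\le\beta^2\sum_k\alpha_k^2$. Neither square summability nor finite variance is needed in general. For $\alpha_k=k^{-\kappa}$ with $0<\kappa\le1$, and $\beta_k=\beta k^b$ with $b\ge0$, the exact condition is
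\[
b\le\kappa-1/p .
\]
For instance, with finite variance and $\alpha_k=1/k$, the parameter may grow like $\sqrt k$ but like no higher power. The value $\beta=1/\alpha$, which makes \eqref{eq:gauss} vanish, is never admissible.

\section{The size of the maximization bias}\label{sec:bias}

We now study the average $\bar Q_n=n^{-1}\sum_{m<n}Q_m$ of the iterates of Algorithm~\ref{alg} under the following conditions.

(D1) Given everything observed up to and including step $n$, the law of $x_{n+1}$ is a fixed function of $(x_n,s_n')$. The Markov chain $(x_n)$ is irreducible and aperiodic, with stationary law $\mu$.

(D2) $\alpha_k=k^{-\kappa}$ and $\beta_k=\beta k^b$, where $0<\kappa<1$ and $\beta\ge1$. Condition (C3) holds for some $p>2/\kappa$, and $0\le b\le\kappa-1/p$.

(D3) In a state with several optimal actions, the reward of each optimal action has a bounded density given each possible next state.

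\noindent Condition (D1) covers a single trajectory of a fixed ergodic behavior policy, as well as independent sampling. Put $\ell=\kappa-b$, so that $\alpha_k\beta_k=\beta k^{-\ell}$.

\paragraph{The limiting quantities.}
Extend the stationary sampling process to all integer times. For each pair $y$, let $Y(y)$ be $\mu(y)^{-\ell}$ times the value of $\xi$ at the last visit to $y$ strictly before time $0$. Let $J$ record $x_0$, $s_0'$ and the next states observed at those last visits. It takes finitely many values. Rewards are independent given all states and actions, so the entries of $Y$ are independent given $J$.

Let $\pi_a$ and $w_{aa'}$ be the quantities of Lemma~\ref{lem:max} for $(Y(s_0',a))_{a\in A^*(s_0')}$, conditionally on $J$. If there is only one optimal action, then $\pi_a=1$ and there are no $w_{aa'}$. Define a stochastic matrix $K$ and quadratic forms $H_x$ on $\mathbb R^X$ by
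\begin{align*}
(Kv)(x)&=\E\Big[\sum_a\pi_a\,v(s_0',a)\,\Big|\,x_0=x\Big],\\
H_x(v)&=\E\Big[\sum_{a<a'}w_{aa'}\,[v(s_0',a)-v(s_0',a')]^2\,\Big|\,x_0=x\Big].
\end{align*}
Let $D=\mathrm{diag}(\mu)$, $\Sigma=\mathrm{diag}(\sigma^2)$ and $\Theta=D^{1-\kappa}(I-\gamma K)$. By Gershgorin's theorem, the eigenvalues of $\Theta$ have positive real parts. Hence the equation
\begin{equation}\label{eq:lyap}
\Theta\Gamma+\Gamma\Theta^\top=D^{1-2\kappa}\Sigma
\end{equation}
has the unique solution $\Gamma=\int_0^\infty e^{-t\Theta}D^{1-2\kappa}\Sigma\,e^{-t\Theta^\top}dt$. The \emph{bias vector} is
\[
B(x)=\E[H_x(G)]\ge0,\qquad G\sim\mathcal N(0,\Gamma).
\]
If the optimal policy is unique, then $B=0$. On the other hand, $B(x)>0$ whenever $x$ can lead in one step to a state with several optimal actions whose densities in (D3) are positive everywhere. Indeed, in that case $w_{aa'}>0$, and the integral formula shows that $u^\top\Gamma u>0$ whenever $u^\top\Sigma u>0$.

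\begin{theorem}\label{thm:bias}
Let the MDP be finite and assume (D1)--(D3).

\noindent(i) For every $\eta>0$, $\|Q_n-Q^*\|=O(n^{-\kappa/2+\eta})$ almost surely. Let $Q_n^{\rm QL}$ be Q-learning with the same data and step sizes. If $b<\kappa/2-1/p$, and in particular if $b=0$, then almost surely
\[
\|Q_n-Q_n^{\rm QL}\|=O(n^{b-\kappa+1/p})=o(n^{-\kappa/2}).
\]

\noindent(ii) If $b\le\kappa/2$ and $B(x)>0$, then $\Pr\big(\bar Q_n(x)-Q^*(x)\ge n^{-\kappa/2-\eta}\big)\to1$ for every $\eta>0$.

\noindent(iii) If $b>\kappa/2$, then
\begin{equation}\label{eq:exp}
\bar Q_n-Q^*=(I-\gamma K)^{-1}\Big[\frac1n\sum_{m<n}\frac{\xi_m}{\mu(x_m)}e_{x_m}+\frac{\gamma B}{(1-b)\beta\,n^b}\Big]+o_P(n^{-1/2}+n^{-b}).
\end{equation}
In particular, if $b>1/2$, then whether or not optimal actions are tied,
\begin{equation}\label{eq:clt}
\sqrt n\,(\bar Q_n-Q^*)\Rightarrow\mathcal N\big(0,\ (I-\gamma K)^{-1}D^{-1}\Sigma\,(I-\gamma K)^{-\top}\big).
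\end{equation}
\end{theorem}

Appendix B contains the proof. Since $(I-\gamma K)^{-1}\ge I$ entrywise, the theorem gives the following description, within the range (D2), at every pair with $B(x)>0$.

\begin{center}
\begin{tabular}{ll}
\toprule
Growth exponent & Error $\bar Q_n(x)-Q^*(x)$\\
\midrule
$0\le b\le\kappa/2$ & positive, of size $n^{-\kappa/2+o_P(1)}$\\
$\kappa/2<b<1/2$ & asymptotic to a positive constant times $n^{-b}$\\
$b=1/2$ & Gaussian at scale $n^{-1/2}$, with positive mean\\
$b>1/2$ & Gaussian at scale $n^{-1/2}$, with mean zero\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Remarks.}
When $B\ne0$, the threshold $b>1/2$ for a centered limit is therefore exact. By (i) and (ii), averaged Q-learning belongs in the first row. When the optimal policy is unique, $K$ is its transition matrix, and \eqref{eq:clt} has the covariance found by \citet{Li23} for averaged Q-learning, adjusted for the visit frequencies $D$.

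Condition (D3) can always be enforced by adding independent $\mathcal N(0,\varsigma^2)$ noise to the rewards. This leaves $Q^*$ unchanged and adds $\varsigma^2I$ to $\Sigma$. Consequently a centered limit is attainable under (D1) on every finite MDP whose rewards have a moment of order $p>2$: take $1/2+1/p<\kappa<1$ and $b=\kappa-1/p$.

\section{An example}\label{sec:ex}

Take one state and $M\ge2$ actions with the same Gaussian reward law, of variance $\sigma^2$. Sample the actions independently and uniformly. All entries of $K$ equal $1/M$, and the $Y(a)$ are independent $\mathcal N(0,\sigma^2M^{2\ell})$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Integration by parts gives $\chi_M=M(M-1)\int\phi^2\Phi^{M-2}$, so $\sum_{a<a'}w_{aa'}=\chi_M/(2\sigma M^\ell)$. For $u=e_a-e_{a'}$ we have $u^\top\Theta=M^{\kappa-1}u^\top$, and \eqref{eq:lyap} yields $u^\top\Gamma u=M^\kappa\sigma^2$. Every entry of the bias term in \eqref{eq:exp} therefore equals
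\[
\frac{\gamma}{1-\gamma}\cdot\frac1{1-b}\cdot\frac{\chi_M\sigma}{2\beta\,(n/M)^b}.
\]
The last factor is the bias suggested by \eqref{eq:gauss} after $n/M$ visits. The other two come from bootstrapping and averaging. For $b>1/2$, the estimate $M^{-1}\sum_a\bar Q_n(a)$ of $V^*$ has asymptotic variance $\sigma^2/[n(1-\gamma)^2]$. This is the variance obtained by someone who knows that the actions are tied and pools all $n$ rewards.

\section{Conclusion and Discussion}\label{sec:end}

We have found the exact range of parameters for which Self-correcting Q-learning is guaranteed to converge, and the growth of $\beta_k$ needed to remove its bias at the scale $n^{-1/2}$. Together they give the window $1/2<b\le\kappa-1/p$.

The necessity in Theorem~\ref{thm:conv} concerns a guarantee over all exploration rules, and a particular rule may tolerate larger parameters. Theorem~\ref{thm:bias} concerns a fixed MDP as $n\to\infty$, so it is compatible with the finite-time gains that \citet{ZR21} observed for constant $\beta$. It is not uniform in the action gaps, because suboptimal actions can be selected until the corrections fall below those gaps. Finite-time bounds remain open, as does the bias under exploration that depends on $Q_n$.

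\appendix
\section*{Appendix A}

The letter $c$ denotes positive deterministic constants that may change from one occurrence to the next.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
We have
\[
\Pr(i(v)=i)=\int f_i(y)\prod_{j\ne i}\bar F_j(y+v_j-v_i)\,dy .
\]
The product is Lipschitz in $v$, uniformly in $y$, and is differentiable at $v=0$ for almost every $y$. Dominated convergence gives $\Pr(i(v)=i)=\pi_i+\sum_{j\ne i}w_{ij}(v_i-v_j)+o(\|v\|)$. Multiplying by $v_i$, summing, and using $w_{ij}=w_{ji}$ proves (i).

For (ii), write $\Psi(v)=\E[\max_l(v_l-Y_l)-(v_{i(0)}-Y_{i(0)})]$. The integrand is nonnegative. By symmetry assume $d=v_i-v_j\ge0$. Keeping only the event $i(0)=j$ and the competitor $i$ gives
\[
\Psi(v)\ge\int_0^d\Pr\big(i(0)=j,\ Y_i-Y_j<t\big)\,dt .
\]
This probability equals $\int f_j(y)[\bar F_i(y)-\bar F_i(y+t)]\prod_{l\ne i,j}\bar F_l(y)\,dy$. It is nondecreasing in $t$ and equals $w_{ij}t+o(t)$ as $t\to0$. If $w_{ij}>0$, it is therefore at least $c\min(1,t)$.
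\end{proof}

We use the theorem of \citet{RS71} in the following form. Suppose $V_k\ge0$ is adapted, $y_k,y_k'\ge0$ are predictable, and $\E_{k-1}V_k\le V_{k-1}-y_k+y_k'$, where $\E_{k-1}$ is conditional expectation given the past. Then, almost surely on $\{\sum y_k'<\infty\}$, the sequence $V_k$ converges and $\sum y_k<\infty$. The next lemma is a version of the weighted strong laws of \citet{JOP65} and \citet{CZF96}, for predictable weights and all $p\ge1$.

\begin{lemma}\label{lem:avg}
Let $\zeta_k$ be adapted, independent of the past, identically distributed and centered, with $\E|\zeta_k|^p<\infty$. Let $\alpha_k\in(0,1]$ and $\lambda_k\ge\alpha_k$ be predictable. Suppose that, almost surely, $\sum\alpha_k=\infty$ and $\Lambda=\sup_{0<t<1}t^p\#\{k:\lambda_k>t\}<\infty$. Then almost surely $\lambda_k(1+|\zeta_k|)\to0$, and $W_k=(1-\alpha_k)W_{k-1}+\alpha_k\zeta_k$ tends to zero.
\end{lemma}

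\begin{proof}
For $m>p$ and $z\ge1$,
\begin{equation}\label{eq:count}
\sum_k\min(1,\lambda_kz)^m=\int_0^1mt^{m-1}\#\{k:\lambda_k>t/z\}\,dt\le\frac{m\Lambda z^p}{m-p}.
\end{equation}
Integrating $z$ against the law of $1+|\zeta_1|$ gives $\sum_k\E_{k-1}\min(1,\lambda_k(1+|\zeta_k|))^m<\infty$. By Robbins--Siegmund, applied to the partial sums, the series also converges without the conditional expectations. This proves the first claim.

Put $u_k=\alpha_k\zeta_k1\{\alpha_k|\zeta_k|\le1\}$ and $v_k=u_k-\E_{k-1}u_k$. Eventually $u_k=\alpha_k\zeta_k$. Also $\E_{k-1}u_k=o(\alpha_k)$, because $\alpha_k\to0$ and $\zeta_k$ is centered. Since $\sum\alpha_k=\infty$, it suffices to show that $U_k=(1-\alpha_k)U_{k-1}+v_k$, with $U_0=0$, tends to zero. With $q=\min(p,2)$ we have
\[
\E_{k-1}v_k^2\le c\alpha_k^q,\qquad\sum_k\E_{k-1}|v_k|^m<\infty\quad(m>p).
\]
Take $m=2$ if $p=1$. Otherwise take an integer $m>p$ with $(q-1)(m-2)>p$. Fix $\epsilon>0$, and put $V_k=(|U_k|-\epsilon)_+^m$ and $z_k=((1-\alpha_k)|U_{k-1}|-\epsilon)_+$. Taylor's formula gives
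\[
\E_{k-1}V_k\le z_k^m+cz_k^{m-2}\E_{k-1}v_k^2+c\,\E_{k-1}|v_k|^m ,
\]
with $z_k^0=1$. If $z_k>0$, then $z_k+\alpha_k\epsilon=(1-\alpha_k)(|U_{k-1}|-\epsilon)$. Hence in all cases
\[
z_k^m\le(1-\alpha_k)V_{k-1}-m\epsilon\alpha_kz_k^{m-1}.
\]
For $p=1$, the last two terms in the Taylor bound are summable. For $p>1$, the quantity $cz_k^{m-2}\alpha_k^q-m\epsilon\alpha_kz_k^{m-1}$ is positive only if $z_k\le c\alpha_k^{q-1}$. It is then at most $c\alpha_k^{(q-1)(m-2)+q}$, which is summable by \eqref{eq:count} with $z=1$.

In both cases $\E_{k-1}V_k\le V_{k-1}-\alpha_kV_{k-1}+y_k'$ with $\sum y_k'<\infty$. So $V_k$ converges and $\sum\alpha_kV_{k-1}<\infty$, which forces $V_k\to0$. As $\epsilon$ is arbitrary, $U_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(a)]
Let $h_n$ be the step size used at step $n$, and let $\Delta_n=Q_n-Q^*$. Define $W_0=0$ and $W_{n+1}(x_n)=(1-h_n)W_n(x_n)+h_n\xi_n$, keeping the other entries. The visits to a pair are stopping times, and the noise at each visit is independent of the past and has a fixed law. Lemma~\ref{lem:avg}, applied along these visits with $\lambda_k=\alpha_k\beta_k$, gives $W_n\to0$.

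Put $\rho_n=Q_n(s_n',\hat a_n)-V^*(s_n')$ and $R_n=\Delta_n-W_n$. Then
\begin{equation}\label{eq:R}
\delta_n=\xi_n+\gamma\rho_n-\Delta_n(x_n),\qquad R_{n+1}(x_n)=(1-h_n)R_n(x_n)+h_n\gamma\rho_n .
\end{equation}
Let $\omega=\max_{s,a}[V^*(s)-Q^*(s,a)]$. Whichever action is selected, $|\rho_n|\le\|\Delta_n\|+\omega$. By induction,
\begin{equation}\label{eq:bdd}
\|R_n\|\le\max\Big\{\|R_0\|,\ \frac{\gamma(\omega+\sup_j\|W_j\|)}{1-\gamma}\Big\}.
\end{equation}
Thus $Q_n$ is bounded and $|\delta_n|\le|\xi_n|+O(1)$. The first claim of Lemma~\ref{lem:avg} now gives $C_n\to0$ in both variants.

The selection rule implies $0\le\max_aQ_n(s_n',a)-Q_n(s_n',\hat a_n)\le2\|C_n\|$. Hence $|\rho_n|\le\|R_n\|+\|W_n\|+2\|C_n\|$. By \eqref{eq:R} and (C2), $\limsup\|R_n\|\le\gamma\limsup\|R_n\|$. This quantity is finite, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(b)]
Suppose first that $\sum\alpha_k<\infty$. Take one action, with reward $1$. Then $Q^*-Q_k=Q^*\prod_{j\le k}[1-(1-\gamma)\alpha_j]$ has a positive limit. From now on assume $\sum\alpha_k=\infty$.

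Let $(\lambda_k)$ be any positive sequence such that $N(t)=\#\{k:\lambda_k>t\}$ satisfies $\sup_{0<t<1}t^pN(t)=\infty$. Choose $t_j\in(0,1)$ with $t_j^pN(t_j)\ge4^jj^p$. Let the reward $r$ put mass $2^{-j}(t_j/j)^p$ at $j/t_j$ for each $j\ge1$, and the remaining mass at zero. Then $\E r>0$ and $\E r^p\le1$. For all $i\ge j$,
\[
\sum_k\Pr\big(\min(1,\lambda_k)\,r>j\big)\ge N(t_i)2^{-i}(t_i/i)^p\ge2^i .
\]
So each of these series diverges. By the second Borel--Cantelli lemma, independent copies $r^{(k)}$ of $r$ satisfy
\begin{equation}\label{eq:out}
\limsup_k\,\min(1,\lambda_k)\,r^{(k)}=\infty\quad\text{almost surely.}
\end{equation}

If $(\alpha_k)$ itself violates the counting bound, take $\lambda_k=\alpha_k$ and one action with this reward. Since $\alpha_kr^{(k)}=Q_k-Q_{k-1}+\alpha_k(1-\gamma)Q_{k-1}$, the iterates are unbounded.

Otherwise take $\lambda_k=\alpha_k\beta_k$ and two actions. Action $1$ has the reward just constructed, and action $2$ has reward zero. Play action $2$ at step $n$ exactly when action $1$ was played at step $n-1$ and $Q_n(1)-C_n(1)<0$. By induction, $Q_n(2)=C_n(2)=0$ for all $n$: whenever action $2$ is played it has the larger score, so $\hat a_n=2$ and $\delta_n=0$. However, $Q^*(2)=\gamma\E r/(1-\gamma)>0$.

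It remains to verify (C1). Action $1$ is played infinitely often. Lemma~\ref{lem:avg}, with both of its sequences equal to $(\alpha_k)$, gives $W_n(1)\to0$, while $W_n(2)=0$. Hence $\bar q=\sup_n\|Q_n\|$ is finite by \eqref{eq:bdd}. Just after the $k$-th play of action $1$, its correction is at least $\lambda_k(r^{(k)}-2\bar q)$. By \eqref{eq:out}, this exceeds $\bar q$ infinitely often. Each time it does, action $2$ is played next.
\end{proof}

\section*{Appendix B}

This appendix proves Theorem~\ref{thm:bias}. We keep the notation $h_n,\Delta_n,W_n,R_n$. Sums without limits run over $1\le m<n$. For random quantities, $O(\cdot)$ and ``eventually'' are meant almost surely, with possibly random constants. Finitely many exceptional terms change a sum by $O(1)$, which is negligible in every estimate below.

Let $N_m(x)$ count the visits to $x$ before step $m$. Put $L_m=\lceil\log^2m\rceil$ and $m^-=m-L_m$. Hitting times of a finite irreducible chain have geometric tails, so eventually every pair is visited in $[m^-,m)$. For every $\eta>0$, the law of the iterated logarithm for finite chains and the Borel--Cantelli lemma give
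\begin{equation}\label{eq:basic}
N_m(x)=\mu(x)m+O(m^{1/2+\eta}),\qquad|\xi_m|=O(m^{1/p}).
\end{equation}
Conditions (C1)--(C4) hold, so $\Delta_m\to0$ and $C_m\to0$. Therefore, eventually, $\hat a_m$ belongs to $A^*(s_m')$ and maximizes $(\Delta_m-C_m)(s_m',\cdot)$ over that set.

\begin{lemma}\label{lem:comp}
Let $\theta>0$. Suppose that step $n$ changes only the entry $x_n$ of a vector $Z_n$, and that eventually
\[
|Z_{n+1}(x_n)|\le(1-h_n)|Z_n(x_n)|+h_n\big[\gamma\|Z_n\|+O(n^{-\theta})\big].
\]
Then $\|Z_n\|=O(n^{-\theta})$.
\end{lemma}

\begin{proof}
As in \eqref{eq:bdd}, $u(t)=\sup_{n\ge t}\|Z_n\|$ is finite. Choose $\tau>1$ with $\gamma\tau^\theta<1$. By \eqref{eq:basic}, the step sizes of each pair during $[t,\tau t)$ have a sum that tends to infinity with $t$. Unrolling the recursion from time $t$ gives $u(\tau t)\le(\gamma+o(1))u(t)+O(t^{-\theta})$. Hence $\tau^{j\theta}u(\tau^j)$ is bounded in $j$.
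\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
\textbf{Step 1: part (i).}
After $k$ visits to $x$, the entry $W(x)$ equals $\sum_{j\le k}\alpha_j\prod_{i=j+1}^k(1-\alpha_i)\,\zeta_j$, where the $\zeta_j$ are the independent noises at those visits. Since $W$ is bounded, the terms with $j\le k/2$ contribute $O(\exp(-ck^{1-\kappa}))$. The remaining weights are at most $ck^{-\kappa}$ and sum to at most one.

Because $p>2/\kappa$, eventually $\max_{j\le k}|\zeta_j|\le k^{\kappa/2}$. Truncation at this level shifts the mean of $\zeta_j$ by at most $\sigma^2(x)k^{-\kappa/2}$. By Bernstein's inequality, the centered truncated sum exceeds $k^{-\kappa/2+\eta}$ in absolute value with probability at most $2\exp(-ck^\eta)$. So $\|W_n\|=O(n^{-\kappa/2+\eta})$.

Eventually $\rho_n=\Delta_n(s_n',\hat a_n)$, so $|\rho_n|\le\|R_n\|+\|W_n\|$. Lemma~\ref{lem:comp} and \eqref{eq:R} give the first claim. For the second, put $Z_n=Q_n-Q_n^{\rm QL}$. The two targets differ by at most $\gamma(\|Z_n\|+2\|C_n\|)$, and $\|C_n\|=O(n^{-\ell+1/p})$ by \eqref{eq:basic}. Apply Lemma~\ref{lem:comp} again.

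\medskip\noindent\textbf{Step 2: delaying the error.}
Fix $\eta>0$ with $10\eta<\min\{\kappa/2-1/p,\ (1-\kappa)/2,\ \ell\}$. If $b>\kappa/2$, require also $10\eta<b-\kappa/2$. Put
\[
\epsilon_m=m^{-\kappa/2+\eta},\qquad\nu_m=m^{-\kappa/2-5\eta},\qquad t_m=\beta m^{-\ell},\qquad\tD_m=\Delta_{m^-}1\{\|\Delta_{m^-}\|\le\epsilon_m\}.
\]
By (i), eventually $\|\Delta_j\|\le\epsilon_m$ for all $j\in[m^-,m]$. Let $Y_m(y)$ be $\mu(y)^{-\ell}$ times the noise at the last visit to $y$ before step $m$, or zero if there was none. If that visit occurred at step $j$, then $C_m(y)=\beta N_m(y)^{-\ell}\delta_j$, and $\delta_j=\xi_j+O(\epsilon_m)$. Thus \eqref{eq:basic} gives
\[
\|C_m-t_mY_m\|=O\big(t_m[m^{-1/2+\eta+1/p}+\epsilon_m]\big),\qquad\|\Delta_m-\tD_m\|=O(L_mm^{-\kappa+1/p}).
\]
Since $\ell\ge1/p$, both bounds are $o(\nu_m)$. Hence, eventually,
\begin{equation}\label{eq:freeze}
\|C_m-t_mY_m\|+\|\Delta_m-\tD_m\|\le\nu_m .
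\end{equation}
The increment $\Delta_{j+1}-\Delta_j$ is $O(j^{-\kappa}(1+|\xi_j|))$, and $j$ lies in at most $L_n$ of the windows $[m^-,m)$ with $m<n$. As $\E|\xi_j|$ is bounded, we also have
\begin{equation}\label{eq:sumfreeze}
\sum\|\Delta_m-\tD_m\|=O_P(L_nn^{1-\kappa}).
\end{equation}

\medskip\noindent\textbf{Step 3: mixing.}
Let $\Omega_m=(x_m,s_m',Y_m)$, and let $\Pi$ be the law of $(x_0,s_0',Y)$ from Section~\ref{sec:bias}. Given $\mathcal F_{m^-}$, couple the chain with a stationary copy, using the same transitions and rewards once they meet. Except with probability $ce^{-L_m/c}$, they meet in the first half of $[m^-,m)$ and visit all pairs in the second half. Their triples at step $m$ then agree. So the conditional law of $\Omega_m$ is within $ce^{-L_m/c}$ of $\Pi$ in total variation, and this error is smaller than any power of $m$. Two consequences follow.

(M1) Let $f_m$ be $\mathcal F_{m^-}$-measurable random functions with $|f_m|\le c_m$, where $c_m$ is deterministic and polynomially bounded. Then
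\[
\sum\big[f_m(\Omega_m)-\Pi f_m\big]=O_P\Big(1+\log n\,\Big(\sum c_m^2\Big)^{1/2}\Big).
\]
Indeed, replacing $\Pi f_m$ by $\E[f_m(\Omega_m)\mid\mathcal F_{m^-}]$ costs $O(1)$ in total. The resulting centered term of index $m$ is orthogonal to those of index $j<m^-$. Their sum therefore has second moment at most $(2L_n+1)\sum c_m^2$.

(M2) Let $u$ be an $\mathcal F_{m^-}$-measurable vector and let $d>0$. The probability that two optimal actions of one state have entries of $u-t_mY_m$ within distance $d$ is at most $cd/t_m+ce^{-L_m/c}$. This holds because, given $J$, the corresponding entries of $Y$ are independent with bounded densities.

\medskip\noindent\textbf{Step 4: two identities.}
Put $g_m=\delta_m-\xi_m$. Eventually
\[
g_m=\gamma\Delta_m(s_m',\hat a_m)-\Delta_m(x_m),\qquad|g_m|\le2\epsilon_m .
\]
At the $k$-th visit to $x$, $\delta_m$ is $k^\kappa$ times the increment of $\Delta(x)$. Summation by parts, as in \citet{PJ92}, together with (i) gives $\sum\delta_me_{x_m}=O(n^{\kappa/2+\eta})$. Hence
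\begin{equation}\label{eq:I1}
-\sum g_me_{x_m}=\sum\xi_me_{x_m}+o(\sqrt n).
\end{equation}
The conditional $p$-th moments of $\xi_m$ are bounded and $p>2$. The martingale central limit theorem therefore gives
\begin{equation}\label{eq:mclt}
n^{-1/2}\sum\xi_me_{x_m}\Rightarrow\mathcal N(0,D\Sigma).
\end{equation}

Next put $z_n=n^{1-b}/(1-b)$ and $S_m=e_{x_m}\Delta_m^\top+\Delta_me_{x_m}^\top$. Multiply the identity
\[
\Delta_{m+1}\Delta_{m+1}^\top-\Delta_m\Delta_m^\top=h_m(\xi_m+g_m)S_m+h_m^2\delta_m^2\,e_{x_m}e_{x_m}^\top
\]
by $m^{\kappa+\ell}$ and sum, recalling that $1-b=1-\kappa+\ell$.
\begin{itemize}
\item By summation by parts, the left side is $O(n^{\ell+2\eta})=o(z_n)$.
\item The terms $m^{\kappa+\ell}h_m\xi_mS_m$ are martingale differences. Their conditional variances sum to $O(n^{1+2\ell-\kappa+2\eta})=o(z_n^2)$, so their sum is $o_P(z_n)$.
\item We have $m^{\kappa+\ell}h_m^2\sim m^{-b}\mu(x_m)^{-2\kappa}$. The strong law and $g_m\to0$ give $n^{-1}\sum\delta_m^21\{x_m=x\}\to\mu(x)\sigma^2(x)$. By summation by parts, the last terms sum to $z_n(D^{1-2\kappa}\Sigma+o(1))$.
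\end{itemize}
Consequently,
\begin{equation}\label{eq:I2}
-\sum m^{\kappa+\ell}h_mg_mS_m=z_n\big(D^{1-2\kappa}\Sigma+o_P(1)\big).
\end{equation}

\medskip\noindent\textbf{Step 5: part (iii).}
Let $b>\kappa/2$, so that $\epsilon_m/t_m\le m^{-9\eta}$. For a vector $u$, let $a_m(u)$ maximize $(u-t_mY_m)(s_m',\cdot)$ over $A^*(s_m')$, with ties broken in a fixed order. Put
\[
g_m^u=\gamma\tD_m(s_m',a_m(u))-\tD_m(x_m).
\]
By \eqref{eq:freeze}, eventually $\hat a_m\ne a_m(0)$ requires the event in (M2) with $u=0$ and $d=4\epsilon_m$. That event has probability $O(m^{-9\eta})$. Likewise, $\hat a_m\ne a_m(\tD_m)$ requires the event with $u=\tD_m$ and $d=2\nu_m$, which has probability $O(\nu_m/t_m)$.

We first use \eqref{eq:I2}, whose summands are $O(m^\ell\epsilon_m^2)=O(m^{-b+2\eta})$. Replace $m^\kappa h_m$ by $\mu(x_m)^{-\kappa}$, then $\Delta_m$ by $\tD_m$, and then $\hat a_m$ by $a_m(0)$. By \eqref{eq:basic} and \eqref{eq:freeze}, the first two replacements change a summand by $O(m^{-b-4\eta})$. The third matters only on the event of probability $O(m^{-9\eta})$ above. By Markov's inequality, the total change is $o_P(z_n)$.

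Now apply (M1) with $c_m=cm^{-b+2\eta}$, at a further cost of $o_P(z_n)$. The $\Pi$-mean of $\mu(x_m)^{-\kappa}g_m^0e_{x_m}$ is $-\Theta\tD_m$. Hence $T_n=z_n^{-1}\sum m^\ell\tD_m\tD_m^\top$ satisfies $\Theta T_n+T_n\Theta^\top=D^{1-2\kappa}\Sigma+o_P(1)$. The linear map on the left is invertible, so
\begin{equation}\label{eq:T}
T_n\to\Gamma\quad\text{in probability.}
\end{equation}

We next use \eqref{eq:I1}. By \eqref{eq:sumfreeze} and (M2), replacing $g_m$ by $g_m^{\tD_m}$ costs
\[
O_P\Big(L_nn^{1-\kappa}+\sum\epsilon_m\nu_m/t_m\Big)=O_P\big(L_nn^{1-\kappa}+n^{1-b-4\eta}\big)=o_P(z_n).
\]
Applying (M1) with $c_m=2\epsilon_m$ costs $o_P(\sqrt n)$. Apply Lemma~\ref{lem:max}(i) with $v=\tD_m(s_0',\cdot)/t_m$ for each of the finitely many values of $J$. It shows that entry $x$ of the $\Pi$-mean of $g_m^{\tD_m}e_{x_m}$ is
\[
\mu(x)\big[\gamma(K\tD_m)(x)-\tD_m(x)+\gamma H_x(\tD_m)/t_m\big]+o(\|\tD_m\|^2/t_m).
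\]
The remainder is uniform, since $\|\tD_m\|/t_m\le m^{-9\eta}$. By \eqref{eq:T}, the remainders sum to $o_P(z_n)$, and $\sum H_x(\tD_m)/t_m=\beta^{-1}z_n(B(x)+o_P(1))$. Therefore
\[
D(I-\gamma K)\sum\tD_m=\sum\xi_me_{x_m}+\gamma\beta^{-1}z_nDB+o_P(\sqrt n+z_n).
\]
Together with \eqref{eq:sumfreeze}, this proves \eqref{eq:exp}. The limit \eqref{eq:clt} then follows from \eqref{eq:mclt}.

\medskip\noindent\textbf{Step 6: part (ii).}
Let $b\le\kappa/2$ and $B(x)>0$. Then some value of $J$ of positive probability has $x_0=x$, $s_0'=s$ and $w_{aa'}>0$, for two actions $a,a'\in A^*(s)$. Put $u=e_{(s,a)}-e_{(s,a')}$ and $d_m=|u^\top\tD_m|$.

By (D3), $u^\top D^{1-2\kappa}\Sigma u>0$. Multiply \eqref{eq:I2} by $u^\top$ on the left and by $u$ on the right. Eventually the summands are at most $cm^\ell\epsilon_m(d_m+\nu_m)$ in absolute value, and $\sum m^\ell\epsilon_m\nu_m=o(z_n)$. Hence $\sum m^\ell\epsilon_md_m\ge cn^{1-b}$ with probability tending to one. On this event, the Cauchy--Schwarz inequality gives
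\begin{equation}\label{eq:spread}
\sum\frac{d_m^2}{\epsilon_m}\ge\frac{cn^{2-2b}}{\sum m^{2\ell}\epsilon_m^3}\ge cn^{1-\kappa/2-3\eta}.
\end{equation}

With maxima over $A^*(s_m')$, define
\[
f_m=\max_a(\tD_m-t_mY_m)(s_m',a)-\max_a(-t_mY_m)(s_m',a),
\]
so that $|f_m|\le\epsilon_m$. By \eqref{eq:freeze}, eventually
\[
\Delta_m(s_m',\hat a_m)=\max_a(\Delta_m-C_m)(s_m',a)+C_m(s_m',\hat a_m)\ge f_m-2\nu_m .
\]
By Lemma~\ref{lem:max}(ii), the $\Pi$-mean of $f_me_{x_m}$ is entrywise at least $DK\tD_m+c\min\{d_m,d_m^2/t_m\}e_x$. Since $d_m\le2\epsilon_m$ and $t_m\le\beta\epsilon_m$, the minimum is at least $cd_m^2/\epsilon_m$. Insert these bounds in \eqref{eq:I1}, and use \eqref{eq:freeze}, \eqref{eq:mclt} and (M1). With $\mathbf 1$ the all-ones vector, we obtain entrywise
\[
D(I-\gamma K)\sum\Delta_m\ge c\Big(\sum\frac{d_m^2}{\epsilon_m}\Big)e_x-O_P\big(\sqrt n+n^{1-\kappa/2-5\eta}\big)\mathbf 1 .
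\]
The error term is $o_P(n^{1-\kappa/2-3\eta})$. Multiply by $(I-\gamma K)^{-1}D^{-1}$, which is entrywise at least $I$, and use \eqref{eq:spread}. With probability tending to one, $\bar Q_n(x)-Q^*(x)\ge cn^{-\kappa/2-3\eta}$. Since $\eta$ can be taken arbitrarily small, (ii) follows.
\end{proof}

\end{document}
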